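# The best convergence exponent of gradient algorithms with a given number of step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** A gradient algorithm for a quadratic function with known spectral bounds $m$ and $M$ is allowed $N$ different step-sizes, with arbitrary frequencies. We show that for all $N\ge1$ and $\rho=M/m\ge2$ the best worst-case asymptotic rate $R$ satisfies $\rho^{-\alpha}/3\le-\log R\le8\rho^{-\alpha}$. Here $\alpha\in(1/2,1)$ is a function of $(\log\rho)/N$ defined by one scalar equation. The proof rests on an exact extremal theorem: among self-similar comb domains with a given period and number of slits, the geometric comb has the largest hyperbolic period. When $N$ is proportional to $\log\rho$ and $\rho\to\infty$, the inverse step-sizes of every nearly optimal algorithm follow, on a logarithmic scale, a power law with exponent $\alpha$ in place of the arcsine exponent $1/2$.

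**Keywords** Arcsine density · Chebyshev polynomials · Comb domain · Gradient algorithm · Logarithmic potential

## 1 Introduction

Let $f(x)=\frac12(Ax,x)-(x,y)$, where $A$ is a self-adjoint operator on $\mathbb R^d$ or a Hilbert space, with spectrum in a known interval $[m,M]$, $0<m<M$. Put $\rho=M/m$. The iterations $x_{k+1}=x_k-\gamma_kg_k$, with $g_k=\nabla f(x_k)$, give

$$R_n:=\left[\frac{(g_n,g_n)}{(g_0,g_0)}\right]^{1/n}=\left[\int\prod_{k<n}(1-\gamma_k\lambda)^2\,\nu_0(d\lambda)\right]^{1/n},$$

where $\nu_0$ is the spectral measure of the normalized initial gradient. Suppose that the control variables $1/\gamma_k$ take values $\beta_j\in[m,M]$ with frequencies $w_j$, and call this distribution $F$. Define

$$U_F(\lambda)=\sum_jw_j\log|1-\lambda/\beta_j|,\qquad \ell(F)=-\max_{[m,M]}U_F,\qquad \ell_N(\rho)=\sup\ell(F),$$

the supremum being over all $F$ with at most $N$ atoms. The best asymptotic rate that $N$ step-sizes can guarantee is $\exp\{-2\ell_N(\rho)\}$, see Lemma 3.

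Pronzato and Zhigljavsky [12] showed that control variables with an arcsine density approach the conjugate gradient bound $R_\infty=(\sqrt\rho-1)^2/(\sqrt\rho+1)^2$, for which $-\log R_\infty\sim4\rho^{-1/2}$. Later developments include [2, 9, 14]. For finite collections of control variables, Sect. 3.2 of [12] gives all $N$ points the same frequency. The best choice is then the set of Chebyshev points, as in Young's method [13], and

$$\ell(F)=\frac1N\log T_N\Big(\frac{\rho+1}{\rho-1}\Big)\le\frac{2N}{\rho-1}.\tag{1}$$

Unequal frequencies are known to be useful. Gear and Kevrekidis [8] and Oymak [10] combine one long step with many short ones, mainly for spectra with a gap. Eriksson, Johnson and Logg [6] use dyadic steps with multiplicities to stabilize stiff differential equations. The silver schedule of Altschuler and Parrilo [1] has $O(\log\rho)$ values with geometric frequencies. It achieves $-\log R$ of order $\rho^{-0.786\ldots}$, even for non-quadratic smooth strongly convex functions. In approximation theory, the Chebyshev problem with *prescribed* multiplicities was solved by Bojanov [3], see also [7]. Here the multiplicities are optimized too.

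We determine $\ell_N(\rho)$ within an absolute factor. For $h>0$, let $\alpha(h)$ be the unique $\alpha\in(0,1)$ such that

$$\max_{1\le\lambda\le e^h}\ \sum_{j\in\mathbb Z}e^{\alpha hj}\log|1-\lambda e^{-hj}|=0.\tag{2}$$

Then, for all $N\ge1$ and $\rho\ge2$,

$$\tfrac16\,\rho^{-\alpha}\le\ell_N(\rho)\le4\,\rho^{-\alpha},\qquad\alpha=\alpha\Big(\frac{\log\rho}{N}\Big).\tag{3}$$

This identifies the whole curve of exponents between the value $1$ of steepest descent and the value $1/2$ of conjugate gradients.

The left inequality comes from a geometric progression of control variables. The difficulty lies in the right one, since an irregular collection that gained a fixed factor per step-size would change the exponent. Irregular collections are excluded by an exact extremal theorem for comb domains. Its closest relative is Dubinin's theorem [4] that a union of $N$ unit segments issuing from the origin has the largest capacity when the angles are equal. Dubinin's dissymmetrization uses reflection symmetries which our combs lack. We prove instead that every critical configuration is a strict local maximum, and then count the critical configurations.

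Section 2 contains the extremal theorem and the properties of $\alpha$. In Sect. 3 we prove (3) and describe the nearly optimal distributions. Section 4 gives the corresponding exponent for $m=0$ and a finite number of iterations. Exact arithmetic is assumed throughout.

## 2 Self-similar collections of control variables

### 2.1 Comb domains

For weights $w_j>0$ at points $b_j>0$, increasing in $j$, write

$$G(t)=\sum_jw_j\log(1+t/b_j),\qquad U(\lambda)=\sum_jw_j\log|1-\lambda/b_j|,\qquad Y_j=\pi\sum_{i\le j}w_i.\tag{4}$$

The function $U$ is strictly concave on $(b_j,b_{j+1})$. Let $c_j$ be its maximum there. A collection will be either finite or *periodic*, the latter meaning that $j\in\mathbb Z$ and

$$w_{j+N}=sw_j,\qquad b_{j+N}=e^Pb_j,\qquad1<s<e^P.$$

In the periodic case the series converge and $G(e^Pt)=sG(t)$.

A *comb* is a domain $\Omega$ obtained from the upper half-plane $\mathbb H$ by removing rays $iY+(-\infty,c]$ with $c\le0$. Let $G_\Omega$ map $\mathbb H$ conformally onto $\Omega$, taking $(0,\infty)$ onto itself. This map is unique up to a dilation of its argument. Put

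$$d_\Omega(x,x')=\log\frac{G_\Omega^{-1}(x')}{G_\Omega^{-1}(x)},\qquad0<x\le x'.$$

Up to a fixed factor, this is the hyperbolic distance in the domain obtained by doubling $\Omega$ across $(0,\infty)$. By the Schwarz–Pick lemma, $\Omega\subsetneq\Omega'$ implies $d_\Omega(x,x')>d_{\Omega'}(x,x')$ for $x<x'$. Comparison with $\mathbb H$ and with the first quadrant gives

$$\log(x'/x)\le d_\Omega(x,x')\le2\log(x'/x).\tag{5}$$

The next lemma is a case of the classical comb representation, surveyed in [5]. For the facts on conformal maps that we use, see [11].

**Lemma 1** *(i) For a collection of $n$ points, $G$ maps $\mathbb H$ conformally onto the strip $0<\operatorname{Im}z<Y_n$ minus the rays $iY_j+(-\infty,c_j]$, $1\le j<n$. For a periodic collection, it maps $\mathbb H$ conformally onto $\mathbb H$ minus these rays, $j\in\mathbb Z$.*

*(ii) Let $w_{j+N}=sw_j>0$ with $s>1$. There are points $b_j$, unique up to a common factor, which give a periodic collection with all $c_j=0$. Moreover $P=d_\Omega(x,sx)$ for every $x>0$, where $\Omega$ is the comb with slits $iY_j+(-\infty,0]$.*

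*Proof* The finite case of (i) is the Schwarz–Christoffel formula. The periodic case follows by truncating the series and applying Carathéodory's kernel theorem, since the height and tip of each slit converge.

For (ii), $s\Omega=\Omega$ gives $sG_\Omega(t)=G_\Omega(e^Pt)$ with $P=d_\Omega(x,sx)>\log s$. Under the boundary correspondence, the two sides of the $j$-th slit come from an interval $(-b_{j+1},-b_j)$, and $b_{j+N}=e^Pb_j$. Form $G$ from these points. The harmonic function $\operatorname{Im}(G_\Omega-G)$ is bounded on bounded sets and is $o(|t|)$ at infinity. It vanishes on $\mathbb R$ apart from $0$ and the $-b_j$, so it vanishes identically. The scaling relation then forces $G_\Omega=G$. Now (i) gives $c_j=0$, and also uniqueness. □

### 2.2 Optimality of geometric weights

Let $P(w)$ be the period given by Lemma 1(ii). For $N=1$ and $w_j=e^{aj}$, denote it by $\varphi(a)$. By strict monotonicity of $d_\Omega$ in the domain, $a<\varphi(a)<2a$.

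**Theorem 1** *If $w_{j+N}=sw_j>0$ for all $j$, with $s>1$, then*

$$P(w)\le N\varphi\Big(\frac{\log s}N\Big),$$

*with equality if and only if $w_{j+1}/w_j$ is constant.*

*Proof* Put $\xi_j=\log b_j$, normalized by $\xi_0=0$, and $I_j=(\xi_j,\xi_{j+1})$. Define

$$K(x)=\log|1-e^x|,\qquad u(x)=\sum_jw_jK(x-\xi_j),\qquad p(x)=u'(x)=\sum_j\frac{w_j}{1-e^{\xi_j-x}}.$$

The function $p$ is meromorphic and $2\pi i$-periodic, and $p(x+P)=sp(x)$. It equals $z\sum_j w_j/(z-b_j)$ with $z=e^x$. Hence, modulo $2\pi i$, it has one simple zero $\eta_j$ in each $I_j$ and no other zeros. We have $u(\eta_j)=c_j=0$. A dot will denote a derivative with respect to the parameters.

*Step 1: smoothness.* Regard $c_1=\dots=c_N=0$ as equations for $\xi_1,\dots,\xi_{N-1},P$. A vector in the kernel of their Jacobian gives a meromorphic function $\dot u(x)=-\sum_jw_j\dot\xi_jK'(x-\xi_j)$ that vanishes at every $\eta_j$. Then $Q=\dot u/p$ is entire and $2\pi i$-periodic, with

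$$Q(x+P)=Q(x)-\dot P,\qquad Q(\xi_j)=-\dot\xi_j.$$

The derivative $Q'$ is entire and doubly periodic, hence constant, and the $2\pi i$-periodicity of $Q$ makes it zero. Thus $Q\equiv-\dot\xi_0=0$, and the kernel is trivial. By the implicit function theorem and Lemma 1(ii), the $\xi_j$ and $P$ are real-analytic in $(w_1,\dots,w_N,s)$.

From now on $s$ is fixed and $N\ge2$. Note that $P$ is homogeneous of degree zero in $w$.

*Step 2: the gradient.* Define

$$\sigma_k=-1/p'(\eta_k)>0,\qquad V(x)=\sum_{k\in\mathbb Z}\sigma_kK(\eta_k-x).$$

The series converges because $\sigma_{k+N}=\sigma_k/s$. The function $V'+1/p$ is entire and $2\pi i$-periodic, and it is multiplied by $1/s$ under $x\mapsto x+P$. Since $e^{nP}\ne1/s$ for every integer $n$, all its Fourier coefficients vanish. Therefore

$$V'=-1/p.\tag{6}$$

Differentiate $u(\eta_k)=0$, multiply by $\sigma_k$ and sum over $1\le k\le N$. For an array invariant under $(k,j)\mapsto(k+N,j+N)$, the sum of $N$ consecutive rows equals the sum of $N$ consecutive columns. We obtain

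$$\sum_{j=1}^N\dot w_jV(\xi_j)=\sum_{k=1}^N\sum_{j\in\mathbb Z}B_{kj}\dot\xi_j,\qquad B_{kj}=\sigma_kw_jK'(\eta_k-\xi_j).$$

The entries $B_{kj}$ decay exponentially in $|k-j|$. The row sums vanish because $p(\eta_k)=0$, and the column sums vanish because $V'(\xi_j)=0$. Since $\dot\xi_j-j\dot P/N$ is $N$-periodic, the right side equals

$$\frac{\dot P}N\sum_{k=1}^N\sum_{j\in\mathbb Z}B_{kj}\big(j-k-\tfrac12\big).$$

Every term of this double sum is negative, since $B_{kj}>0$ for $j\le k$ and $B_{kj}<0$ for $j>k$. Hence, for some smooth $C=C(w)>0$,

$$\frac{\partial P}{\partial w_j}=-\frac{V(\xi_j)}C,\qquad\frac{\partial P}{\partial Y_j}=\frac{D_j}{\pi C},\qquad D_j:=V(\xi_{j+1})-V(\xi_j).\tag{7}$$

The second formula uses the linear coordinates $Y_1,\dots,Y_N$, with $Y_0=Y_N/s$.

*Step 3: every critical point is a nondegenerate maximum, up to scaling.* At a critical point $V(\xi_k)=0$ for all $k$. By (6), $V$ has a double zero at each $\xi_k$ and is negative in between.

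Differentiate with respect to one coordinate $Y_l$. Then $\dot P=0$, $\dot Y_k>0$ for $k\equiv l\pmod N$, and $\dot Y_k=0$ otherwise. On the strip $0<\operatorname{Im}x<\pi$ put

$$\Phi(x)=\sum_kw_k\log(1-e^{x-\xi_k}),\qquad v=\dot\Phi/p,$$

with the logarithms real on the upper edge. Define $\omega=\dot Y_kV$ on $I_k$. This function is $P$-periodic, nonpositive and not identically zero. We claim that

$$v(x)=\text{real constant}+\frac1{4\pi}\int_{\mathbb R}\frac{\omega(t)\,dt}{\sinh^2((t-x)/2)}.\tag{8}$$

We have $\operatorname{Im}\dot\Phi=-\dot Y_k$ on $I_k$ and $\operatorname{Re}\dot\Phi(\eta_k)=0$. Consequently $v$ has the following properties:

- it is $P$-periodic and real on the upper edge;
- its imaginary part on the lower edge is $\omega'$, by (6);
- it is bounded near each $\xi_k$;
- it equals $i\dot Y_k\sigma_k/(x-\eta_k)+O(1)$ near $\eta_k$.

The integral term in (8) clearly has the first property. Near a point of $\mathbb R$ it agrees, up to an analytic function real on $\mathbb R$, with the derivative of a local Cauchy integral $\pi^{-1}\int\omega(t)(t-x)^{-1}dt$. It therefore has the other three, because $\omega'$ is Lipschitz near $\xi_k$ and $\omega(t)-\dot Y_k\sigma_k\log|t-\eta_k|$ is analytic near $\eta_k$. Its difference from $v$ is thus bounded and has real boundary values, which proves (8).

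Let $j\not\equiv l\pmod N$. On $I_j$ we have $\omega=0$, so $v$ is real and analytic there. Since $\sinh^{-2}$ has positive second derivative away from $0$, (8) gives

$$v''<0\quad\text{on }I_j.\tag{9}$$

By (6), $D_j=-\operatorname{Re}\int dx/p$ along a path from $\xi_j$ to $\xi_{j+1}$ in the strip. Both $1/p$ and $v/p$ vanish at the endpoints, where $v'$ is at most logarithmically large. From $\dot p=(vp)'$ we get $\dot p/p^2=2v'/p-(v/p)'$. Using $D_j=0$ for the second equality below, we find

$$\dot D_j=2\operatorname{Re}\int\frac{v'}p\,dx=2\int_{I_j}\frac{v'(x)-v'(\eta_j)}{p(x)}\,dx>0.$$

The sign follows from (9), because numerator and denominator are both positive to the left of $\eta_j$ and both negative to its right.

The Hessian $H$ of $P$ in the coordinates $Y$ therefore has positive off-diagonal entries. Homogeneity gives $HY=0$. The usual ground-state identity

$$\zeta^\top H\zeta=-\sum_{j<l}H_{jl}Y_jY_l\Big(\frac{\zeta_j}{Y_j}-\frac{\zeta_l}{Y_l}\Big)^2$$

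shows that the critical point is a nondegenerate local maximum of $P$ on the simplex $\Delta=\{w_j>0,\ w_1+\dots+w_N=1\}$.

*Step 4: behaviour near $\partial\Delta$.* Let $S=\sigma_1+\dots+\sigma_N$. We show that

$$S^{-1}\sum_{j=1}^NV(\xi_j)\to-\infty\quad\text{as }w\to\partial\Delta.\tag{10}$$

The comb is contained in one with a single slit per period, so $\log s<\varphi(\log s)\le P\le2\log s$. The series for $u$, $V/S$ and their derivatives thus have uniformly small tails on bounded sets.

Suppose that the left side of (10) stays bounded below along a sequence tending to $\partial\Delta$. Pass to a subsequence on which $w_j,\xi_j,\eta_j,\sigma_j/S$ and $P$ converge, and mark limits with a star. Each term of $V(\xi_j)/S$ stays bounded below. Hence, whenever $\lim\sigma_k/S>0$, the point $\eta_k^*$ differs from all the $\xi_j^*$.

In the open strip, $p$ and $V'/S$ converge to nonzero meromorphic functions $p^*$ and $W^*$. By (6), their product is a nonzero constant. By the preceding paragraph, no $\xi_j^*$ is a pole of $W^*$. So no $\xi_j^*$ is a zero of $p^*$.

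The function $u^*(x)=\sum_{w_j^*>0}w_j^*K(x-\xi_j^*)$ is nonpositive, and $u^*(\eta_k^*)\ge\limsup u(\eta_k)=0$. Every $\eta_k^*$ is thus a maximum point of $u^*$ and a zero of $p^*$. It follows that the $\xi_j^*$ and $\eta_j^*$ still interlace strictly.

Take $j$ with $w_j^*=0$. Between $\eta_{j-1}^*$ and $\eta_j^*$, the function $u^*$ is strictly concave in $e^x$ and vanishes at both ends. It is then positive inside. This contradiction proves (10).

*Step 5: counting critical points.* Let $w^\circ$ be the centre of $\Delta$. By homogeneity, (7) and (10), the derivative of $P$ in the direction $w^\circ-w$ is positive near $\partial\Delta$. So $P$ attains its maximum, and has all its critical points, inside a slightly smaller concentric simplex. On the boundary of that simplex, the gradient of $-P|_\Delta$ has positive inner product with $w-w^\circ$, so its Brouwer degree is one. By Step 3, each of its zeros has index $+1$. There is therefore exactly one critical point, the global maximum.

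The shift $(w_j)\mapsto(w_{j+1})$ leaves the comb unchanged. It must carry the maximizer to a multiple of itself, so the maximizer satisfies $w_{j+1}=s^{1/N}w_j$. □

### 2.3 The exponent $\alpha$

Let $q_*\simeq4.591$ be the root of $(q-1)\log(q-1)=q$.

**Lemma 2** *The function $\varphi$ is an increasing, strictly concave, analytic bijection of $(0,\infty)$. Equation (2) has the unique solution $\alpha(h)=\varphi^{-1}(h)/h\in(1/2,1)$. The number $q=e^{(1-\alpha(h))h}$ satisfies $q\le q_*$, and $q\to q_*$ as $h\to\infty$. As $h\to0$,*

$$\alpha(h)=\frac12+\frac{\log2}{2\pi^2}\,h+O(h^2).\tag{11}$$

*Proof* Analyticity was shown in Step 1. Put $h=\varphi(a)$. Differentiating $\sum_je^{aj}K(\eta_0-jh)=0$ gives

$$\sum_jje^{aj}K(\eta_0-jh)=\varphi'(a)\sum_jje^{aj}K'(\eta_0-jh).$$

Without the factor $j$, each series has sum zero, and its terms change sign once, from positive to negative. Both displayed sums are therefore negative, and $\varphi'>0$. Since $a<\varphi(a)<2a$, the function $\varphi$ is a bijection. By Lemma 1, (2) is equivalent to $h=\varphi(\alpha h)$.

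Put $r=e^h\ge q^2$ and $\chi(x)=x^{-1}\log|1-x|$. The series in (2) equals $\lambda\sum_jq^{-j}\chi(\lambda r^{-j})$, and by scaling it is nonpositive for all $\lambda>0$. We have $\max\chi=\chi(q_*)=1/(q_*-1)$. Also $\chi\le-1$ on $(0,1)$, and $\chi(x)\ge-1-x$ on $(0,1/2]$.

Suppose $q>q_*$, so that $r>21$, and take $\lambda=q_*$. The terms with $j<0$ are positive, and the term $j=-1$ exceeds $4/r$. Hence

$$\sum_jq^{-j}\chi(q_*r^{-j})>\frac4r+\frac1{q_*-1}-\frac1{q-1}-\frac{q_*}{qr-1}>0,$$

a contradiction. Thus $q\le q_*$. Next, evaluate the series at one of its zeros in $[r^{-1/2},r^{1/2}]$. As $r\to\infty$, the terms with $j<0$ contribute $o(1)$. This gives $0\le1/(q_*-1)-1/(q-1)+o(1)$, so $q\to q_*$.

For $w_j=e^{\alpha hj}$ and $\xi_j=jh$, the function $e^{-\alpha x}u(x)$ is $h$-periodic. Its $n$-th Fourier coefficient is

$$\frac1h\int_0^\infty\lambda^{-\zeta-1}\log|1-\lambda|\,d\lambda=\frac{\pi\cot\pi\zeta}{h\zeta},\qquad\zeta=\alpha+\frac{2\pi in}h.$$

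For $n\ne0$ and $h\le1$, this equals $-1/(2|n|)+O(h/n^2)$. Therefore, uniformly in $x$,

$$e^{-\alpha x}u(x)=\frac{\pi\cot\pi\alpha}{\alpha h}+\log|2\sin(\pi x/h)|+O(h).$$

Setting the maximum equal to zero gives (11).

To prove concavity, take a comb with $2L$ slits per period. Let $Y_{j+1}/Y_j$ equal $e^{a_1}$ for $L$ consecutive indices and $e^{a_2}$ for the next $L$. Its period $P$ is the sum of the $2L$ distances $d_\Omega(Y_j,Y_{j+1})$. Apply the kernel theorem to the doubled domains, dilated by $1/Y_j$. It shows that such a distance tends to $\varphi(a_1)$ or $\varphi(a_2)$, respectively, as $j$ recedes from both ends of its block. Letting $L\to\infty$ in Theorem 1 gives $\varphi(a_1)+\varphi(a_2)\le2\varphi((a_1+a_2)/2)$.

Finally, $\varphi(a)/a$ tends to $2$ at zero and to $1$ at infinity, so $\varphi$ is not affine. Being analytic and concave, it is strictly concave. □

## 3 Best asymptotic rate for $N$ control variables

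### 3.1 Main result

We first relate $\ell_N$ to algorithms. Write $\Pi_n(\lambda)=\prod_{k<n}(1-\gamma_k\lambda)$.

**Lemma 3** *(i) If the $\gamma_k$ take at most $N$ real values, then $\max_{[m,M]}|\Pi_n|\ge e^{-n\ell_N(\rho)}$ for all $n$. If, in addition, $\nu_0$ has support $[m,M]$, then $\liminf R_n\ge e^{-2\ell_N(\rho)}$.*

*(ii) Let $F$ have $N$ atoms. Using each $\beta_j$ exactly $\lceil nw_j\rceil$ times takes between $n$ and $n+N$ iterations and multiplies the norm of the gradient by at most $\rho^Ne^{-n\ell(F)}$. As $n$ increases, these nested blocks define a sequence with $\limsup R_n\le e^{-2\ell(F)}$ for every $\nu_0$.*

*Proof* Replacing $\gamma$ by the nearest point of $[1/M,1/m]$ does not increase $|1-\gamma\lambda|$ on $[m,M]$. This proves the first assertion.

For the second, take a subsequence along which $R_n$ tends to its lower limit and the $N$ frequencies converge. Away from the reciprocals of the step-sizes, $n^{-1}\log|\Pi_n|$ converges locally uniformly to a function whose supremum on $[m,M]$ is at least $-\ell_N(\rho)$. For each $\varepsilon>0$, it therefore eventually exceeds $-\ell_N(\rho)-\varepsilon$ on a fixed subinterval, which has positive $\nu_0$-measure.

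Part (ii) follows from $|1-\lambda/\beta_j|\le\rho$, since consecutive blocks differ by at most $N$ steps. □

Part (i) concerns an arbitrary sequence. For $\nu_0$ of full support, it thus covers adaptive choices of both the $N$ values and their order.

**Theorem 2** *Let $N\ge1$ and $\rho\ge2$. Put $r=\rho^{1/N}$, $\alpha=\alpha(\log r)$ and $q=r^{1-\alpha}$. Let $F^*$ have the atoms*

$$\beta_j=m+(M-m)r^{-j},\qquad j=0,\dots,N-1,$$

*with weights proportional to $q/(q-1)$ for $j=0$ and to $r^{-\alpha j}$ for $j\ge1$. Then*

$$\tfrac16\rho^{-\alpha}\le\ell(F^*)\le\ell_N(\rho)\le4\rho^{-\alpha}.$$

*Proof* Call a finite collection in $(0,1]$ *admissible* if $U\le0$ on $[0,1]$. Let $Z$ be its total weight, and let $F$ put weight $w_j/Z$ at $m+(M-m)b_j$. With $t=1/(\rho-1)$, we have

$$ZU_F(\lambda)=U\Big(\frac{\lambda-m}{M-m}\Big)-G(t).$$

An admissible collection of at most $N$ points therefore satisfies

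$$G(t)/Z\le\ell(F)\le\ell_N(1+1/t),\tag{12}$$

and this holds for every $t>0$. We use two operations, each at a level $\tau>0$.

(a) Delete the points below $\tau$, or move them to $\tau$. This preserves the inequality $U(\lambda)\le0$. For $\lambda\le2\tau$, all the new terms are nonpositive. For $\lambda>2\tau$ and $b<\tau$, we have $0\le\log|1-\lambda/\tau|\le\log|1-\lambda/b|$.

(b) Replace each point $b>\tau$ of weight $w$ by the weight $w\tau/b$ at $\tau$. This does not increase $U$ on $[0,\tau]$, because concavity gives $(\tau/b)\log(1-\lambda/\tau)\le\log(1-\lambda/b)$.

*The bound for $F^*$.* By (2), the weights $r^{\alpha j}$ at the points $r^j$, $j\in\mathbb Z$, give $U\le0$ on $[0,\infty)$. Delete the points below $r^{1-N}$ and apply (b) at level $1$. The result is an admissible collection with the weights stated in the theorem. Since $r^\alpha\ge q$, its total weight is $Z\le(q+1)/(q-1)$. From $\log(1+x)\ge x/(1+x)$ we get

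$$G\Big(\frac1{\rho-1}\Big)\ge G\Big(\frac1\rho\Big)\ge\frac1{\rho(1+1/r)}\Big(\frac q{q-1}+\sum_{j=1}^{N-1}q^j\Big)=\frac{\rho^{-\alpha}}{(1+1/r)(q-1)}.$$

By (12) and $r\ge q^2$, we obtain $\ell(F^*)\ge\rho^{-\alpha}/[(q+1)(1+q^{-2})]$. The denominator is convex in $q$ and is less than $6$ at both $q=1$ and $q=q_*$.

*The bound for arbitrary $F$.* Let $F$ have atoms $\beta_1<\dots<\beta_n$, $n\le N$, and suppose $\ell=\ell(F)>0$. The equation $U_F=-\ell$ has one root $m'<\beta_1$ and one root $M'>\beta_n$. They satisfy $0<m'\le m$ and $M'\ge M$, and $U_F\le-\ell$ on $[m',M']$. Put

$$b_j=\frac{\beta_j-m'}{M'-m'},\qquad t_0=\frac{m'}{M'-m'}.$$

With the weights of $F$, this collection is admissible, and

$$U(1)=0,\qquad G(t_0)=\ell,\qquad\frac{t_0}{1+t_0}\le\frac1\rho\le\frac12.$$

By the maximum principle, $\operatorname{Re}G$ is at most the Green function of the complement of $[-1,0]$ with pole at infinity. Hence $\ell\le G(1)\le\log(3+2\sqrt2)<2$.

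By Lemma 1, $G(\mathbb H)$ is the strip $0<\operatorname{Im}z<\pi$ minus $n-1$ rays with $c_j\le0$. Let $\Omega_1$ be the comb whose slits are these rays and $i\pi+(-\infty,0]$. The function $\psi=G_{\Omega_1}^{-1}\circ G$ maps $\mathbb H$ into itself. The boundary arc of $G(\mathbb H)$ that corresponds to $(-1,\infty)$ is also a boundary arc of $\Omega_1$. So $\psi$ is real and analytic on $(-1,\infty)$, with $\psi(0)=0$.

In the variable $z=t/(1+t)$, the function $\psi$ still maps $\mathbb H$ into itself, and it is real and analytic on $(-\infty,1)$. Its Nevanlinna representation gives $d^2\psi/dz^2=2\int_{[1,\infty)}(x-z)^{-3}\mu(dx)\ge0$ there, for some positive measure $\mu$. Thus $\psi/z$ is nondecreasing on $(0,1)$. Comparing $t=t_0$ with $t=1$ gives

$$d_{\Omega_1}(\ell,G(1))\ge\log(\rho/2).$$

Since $d_{\Omega_1}(2,4)\ge\log2$ by (5), we conclude that $d_{\Omega_1}(\ell,4)\ge\log\rho$.

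Put $s=4/\ell$. Form a comb $\Omega_2$ with slits $is^kY_j+(-\infty,0]$, for $1\le j\le n$ and $k\in\mathbb Z$. If necessary, add slits so that there are exactly $N$ per period. Then $\Omega_2\subset\Omega_1$, and Theorem 1 yields

$$\log\rho\le d_{\Omega_1}(\ell,s\ell)\le d_{\Omega_2}(\ell,s\ell)\le N\varphi\Big(\frac{\log s}N\Big).$$

By Lemma 2, this means $\log s\ge\alpha\log\rho$, that is, $\ell\le4\rho^{-\alpha}$. □

**Remark 1** We have $\rho^{-\alpha}=q^N/\rho$. When $N$ is small compared with $\log\rho$, the gain over a constant step-size is therefore exponential in $N$, with base close to $q_*$. By (1), equal frequencies give at most a linear gain. When $N$ is large compared with $\log\rho$, (11) describes the approach to the conjugate gradient exponent.

**Example 1** Let $\rho=2^N$, so that the distances $\beta_j-m$ are halved from one value to the next. Then $\ell(F^*)$ has order $\rho^{-\alpha(\log2)}$, where $\alpha(\log 2)\approx0.53$. No collection of $N$ values improves on it by more than a factor $24$. The $N$ Chebyshev points give only $O(\rho^{-1}\log\rho)$.

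### 3.2 Distribution of nearly optimal control variables

Theorem 2 does not identify an exact optimizer for given $N$ and $\rho$. On a logarithmic scale, however, the shape of $F^*$ is forced.

**Theorem 3** *Let $\rho\to\infty$ with $(\log\rho)/N\to h\in(0,\infty)$, and put $\alpha=\alpha(h)$. Suppose that $F=F_\rho$ has at most $N$ atoms and that $\ell(F)\ge\rho^{-\alpha-o(1)}$. Then, for each fixed $\theta\in(0,1)$, the interval $[m,M\rho^{-\theta}]$ contains $(1-\theta+o(1))N$ atoms of $F$, and their total weight is $\rho^{-\theta\alpha+o(1)}$.*

*Proof* Define $m'$ as above, and now put $b_j=(\beta_j-m')/(M-m')$. This collection is admissible, and $\ell(F)\le G(t_1)$ for $t_1=1/(\rho-1)$. The point $M\rho^{-\theta}$ corresponds to a level $\tau\sim\rho^{-\theta}$, which exceeds $t_1$ for large $\rho$. Let $N_1$ be the number of $b_j\le\tau$, and put

$$Z(\tau)=\sum_jw_j\min(1,\tau/b_j).$$

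We apply (12) twice, using $x\log2\le\log(1+x)\le x$ on $[0,1]$. Moving the points below $\tau$ to $\tau$ gives the first inequality below. Applying (b) at level $\tau$ and dilating by $1/\tau$ gives the second:

$$Z(\tau)\log2\le\ell_{N-N_1+1}(1+1/\tau),\qquad\ell(F)\log2\le Z(\tau)\,\ell_{N_1+1}(1+\tau/t_1).\tag{13}$$

Pass to a subsequence on which $N_1/N\to x\in[0,1]$. Combine the two inequalities, apply Theorem 2, take logarithms and divide by $N$. This yields

$$x\,\varphi^{-1}\Big(\frac{(1-\theta)h}x\Big)+(1-x)\,\varphi^{-1}\Big(\frac{\theta h}{1-x}\Big)\le\varphi^{-1}(h).$$

The left side extends continuously to $x=0$ and $x=1$, because $\alpha(\cdot)$ tends to $1$ at infinity. By Lemma 2, it is strictly convex in $x$. By Jensen's inequality, its minimum is $\varphi^{-1}(h)$, attained at $x=1-\theta$. Hence $N_1/N\to1-\theta$. The two inequalities (13) and Theorem 2 now give $Z(\tau)=\rho^{-\theta\alpha+o(1)}$.

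Let $W$ be the total weight of the points $b_j\le\tau$. Take $\theta'\in(\theta,1)$, with corresponding level $\tau'$. Then

$$Z(\tau')-(\tau'/\tau)Z(\tau)\le W\le Z(\tau).$$

Since $\alpha<1$, the left side is $\rho^{-\theta'\alpha+o(1)}$. Letting $\theta'\downarrow\theta$ completes the proof. □

**Remark 2** The arcsine distribution gives the same interval the weight $\rho^{-\theta/2+o(1)}$. When $N$ is proportional to $\log\rho$, a discretization that retains this weight cannot attain the best exponent, wherever its atoms are placed.

## 4 Singular case

Suppose now that the spectrum of $A$ lies in $[0,M]$ and that $f$ has a minimizer $x^*$. Consider $n$ predetermined step-sizes taking at most $N$ real values. The best worst-case bound on $f(x_n)-f(x^*)$ is $\frac12M\|x_0-x^*\|^2E_{n,N}$, where

$$E_{n,N}=\inf\ \max_{0\le\lambda\le1}\lambda\,\Pi_n(\lambda)^2$$

and the infimum is over all such step-sizes.

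**Theorem 4** *If $n\to\infty$ and $(\log n)/N\to a\in(0,\infty)$, then $E_{n,N}=n^{-\varphi(a)/a+o(1)}$.*

*Proof* Fix $c>0$, put $\rho=n^c$, and apply Theorem 2 on $[1/\rho,1]$. Both $\ell_N(\rho)$ and $\ell(F^*)$ equal $n^{-\varphi^{-1}(ca)/a+o(1)}$.

If $c>\varphi(a)/a$, then $n\ell_N(\rho)\to0$. Lemma 3(i) gives $E_{n,N}\ge(1-o(1))/\rho$.

If $c<\varphi(a)/a$, then $n\ell(F^*)$ grows like a positive power of $n$. Take the block of Lemma 3(ii) with parameter $n-N$, and complete it to length $n$ using the same values. On $[1/\rho,1]$, for large $n$,

$$|\Pi_n|\le\rho^{2N}e^{-(n-N)\ell(F^*)}\le\rho^{-1/2}.$$

On $[0,1/\rho]$ we have $|\Pi_n|\le1$. Hence $E_{n,N}\le1/\rho$. Letting $c$ tend to $\varphi(a)/a$ from either side proves the theorem. □
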